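\documentclass[11pt]{amsart}
\usepackage{amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\mathbf e}
\title{Generalized Hat Game with many players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study Ebert's hat problem for a large number $N$ of players with independent hats, each player having a separate color distribution. Give a player with two colors weight $1$, and give any other player the probability of his most likely color as weight. If the probabilities are bounded away from zero, and no player has three or more colors with a nearly uniform distribution, then the minimal losing probability is asymptotic to the reciprocal of the total weight. When nearly uniform players are present, this formula is correct within a factor $5/4+o(1)$.
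For two colors we need no restriction on the probabilities. The minimal losing probability is then always asymptotic to the value of its linear programming relaxation, and it can be approximated to any fixed relative error with $O(N)$ arithmetic operations.
\end{abstract}
\maketitle

\section{Introduction}
Ebert introduced his hat problem in 1998~\cite{TE}. Each of $N$ players receives a random hat and sees all hats but his own. At the same moment, every player either names a color or passes. The team loses if somebody names a wrong color or if everybody passes, and wins otherwise. We write $L$ for the minimal losing probability.

For two equally likely colors, strategies correspond to covering codes of radius one~\cite{HL}, and a theorem of Kabatyanskii and Panchenko~\cite{KP} gives $L\sim1/N$. For $k$ equally likely colors, Lenstra and Seroussi~\cite{HL} show that $L\ge(k-1)/(N+k-1)$, and Alon~\cite{NA} obtains $L=O(\log N/N)$ for fixed $k$. Johnson asked what happens when the colors have different probabilities (see~\cite{U1}). Van Uem answered this for three players with three colors~\cite{U2} and for five players with two colors~\cite{U3}. In~\cite{U1} he formulates the \emph{generalized} game, where every player has a separate distribution, and solves it for three and four players with two colors. His solution rests on a computer enumeration.

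This paper treats the generalized game for large $N$. Let $p_i$ be the probability of the most likely color of player $i$. Our first main result (Theorem~\ref{main}) says that the players contribute additively:
\begin{equation}\label{law}
\frac1L\ \sim\ \#\{\text{players with two colors}\}\ +\sum_{i\text{ has three or more colors}}p_i .
\end{equation}
We assume here that no probability is too small (a fixed positive lower bound is enough) and that no player is nearly uniform, in the sense of Definition~\ref{nu}. A player with $k\ge3$ colors can only be nearly uniform if $p_i<1/(k-1)$. For such players we do not find the exact contribution, but we locate it within a factor $1+(k-1)^{-2}$. In particular, the exact constant for $k\geq 3$ equally likely colors is not determined here.

Our second main result (Theorem~\ref{two}) concerns two colors, the case studied in~\cite{U1}, with arbitrary probabilities. It says that $L$ is asymptotic to the value of the linear programming relaxation. The difficult range is the one where many players have a color of probability of order $1/N$. There \eqref{law} fails, and we reduce the game to a linear program of bounded size.

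Several earlier ideas are used. The reduction of many colors to two, by singling out one color, occurs in~\cite{HL,NA}. It leads to asymmetric covering codes and Tur\'an systems, for which Cooper, Ellis and Kahng~\cite{CEK}, Pikhurko~\cite{OP} and Gao, Kuang, Pikhurko and Wang~\cite{GKPW} give constructions within a constant factor of the counting bound. We take from~\cite{CEK} the way to finish an almost complete cover. Formula \eqref{law} requires the factor $1+o(1)$, with players of different kinds sharing the same losing configurations. For this we adapt a device from recent work on linear covering codes, as presented by Liu~\cite[Section 4]{ML}: a direction in a finite plane selects one of several disjoint sets of coordinates. We combine it with a random improvement step.

Section 2 recalls adequate sets. Section 3 constructs our main tool, a labeling of the cube. Sections 4 and 5 solve the generalized game asymptotically, in the two settings above. Section 6 specializes to identical players. Section 7 compares with three and four players, and Section 8 deals with computational complexity.

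\section{Adequate set}
Player $i$ has $k_i\ge2$ possible colors and receives color $c$ with probability $p_i(c)>0$. The hats are independent and all distributions are known to the players. We put $p_i=\max_c p_i(c)$. For a configuration $x$ we write $P(x)=\prod_ip_i(x_i)$. For a set $A$ and a function $f$ we write $P(A)=\sum_{x\in A}P(x)$ and $P(f)=\sum_xP(x)f(x)$. The symbols $\Pr$ and $\E$ refer to the random choices in our constructions. A randomized strategy is a mixture of deterministic ones, so we only consider deterministic strategies.

The \emph{$i$-line} through $x$ consists of the $k_i$ configurations that agree with $x$ outside position $i$. The next notion is the adequate set of~\cite{U1}, called a strong covering in~\cite{HL}.

\begin{definition}
A set $A$ of configurations is \emph{adequate} if for every $y\notin A$ there is a player $i$ such that $y$ is the only point of its $i$-line outside $A$.
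\end{definition}

\begin{lemma}[\cite{HL,U1}]
$L$ is the minimum of $P(A)$ over all adequate sets $A$.
\end{lemma}
\begin{proof}
If the team wins at $y$, some player $i$ guesses correctly, and the same guess is wrong on the rest of the $i$-line. So the losing configurations form an adequate set. Conversely, let $A$ be adequate. Let player $i$ guess only if his line has exactly one point outside $A$, and let him then name his color in that point. The team wins at every $y\notin A$.
\end{proof}

\section{Labelings of the cube}
In this section there are no hat probabilities. A \emph{team} is a finite set of players, each of whom is either \emph{one-sided} or \emph{two-sided}. A configuration gives one bit to each player, and $y^i$ denotes $y$ with bit $i$ flipped. Let $D(y)$ consist of all two-sided players and all one-sided players $i$ with $y_i=1$. A \emph{labeling} is a map $\phi$ defined on the configurations, and we put
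\[
\phi[y]=\{\phi(y^i):i\in D(y)\}.
\]
Let $\alpha(r)$ be the supremum of the numbers $a$ with this property: every team has a random labeling with at most $r$ labels such that $\E|\phi[y]|\ge ar$ for all $y$ with $|D(y)|\ge r$. Put $\alpha=\liminf_{r\to\infty}\alpha(r)$. Independent uniform labels show that $\alpha\ge1-1/e$. Our goal is to prove that $\alpha=1$. For two-sided players only, this is contained in \"Osterg\aa rd's theorem on coloring the square of the cube~\cite{PO}.

All error terms in this section are uniform in the team and in the configurations.

\begin{lemma}\label{conc}
Let $a<\alpha$. Every team has a random labeling $\psi$ with values in $\Z_n$ such that, as $n\to\infty$:
\begin{enumerate}
\item[(a)] $\Pr(|\psi[y]|\ge an)=1-o(1)$ whenever $|D(y)|\ge n$;
\item[(b)] $\Pr(\psi(y^i)=\psi(y^j))=o(1)$ whenever $i\ne j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $a<a'<\alpha$. Take an $\F_2$-vector space $H$ with $n^{1/4}\le|H|<2n^{1/4}$, and put $r=\lfloor(n-n^{7/8})/|H|\rfloor$. Give the players independent uniform elements $h_i\in H$. For each $h\in H$, take an independent labeling $\phi_h$ of the subteam $\{i:h_i=h\}$, with values in $\Z_r$, that has the above property for $a'$. Put
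\[
\psi(x)=\Big(\sum_ix_ih_i,\ \sum_h\phi_h(x)\Big),
\]
where $\phi_h$ is applied to the restriction of $x$. There are at most $n$ labels, which we rename as elements of $\Z_n$. The first component gives (b).

Let $|D(y)|\ge n$. By Chebyshev's inequality, with probability at least $1-|H|^2n^{-3/4}$ every subteam contains at least $r$ members of $D(y)$. Given such subteams, $|\psi[y]|=\sum_h|\phi_h[y]|$ is a sum of $|H|$ independent variables in $[0,r]$, each with mean at least $a'r$. A second application of Chebyshev's inequality gives (a).
\end{proof}

Let $M\ge4$ be a power of two and let $G$ be an $\F_2$-vector space of order $M$. We next divide the players into types, and the types into groups named by the elements of $G$.

\begin{lemma}\label{pencil}
There are an $\F_2$-vector space $C$ of order $M^{M-1}$, a vector $\sigma\in C$, and $|C|$ types $\tau$, each with a group $g(\tau)\in G$ and vectors $\Delta_t(\tau)\in C$ for $t\in G$, such that the following holds. For every assignment of types to the players there are random labelings $m$, with values in $G$, and $X_t$ for $t\in G$, with values in $C$, with these properties.
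\begin{enumerate}
\item[(a)] Flipping a player of type $\tau$ adds $g(\tau)$ to $m$ and $\Delta_t(\tau)$ to $X_t$. If $g(\tau)=t$, then $\Delta_t(\tau)=0$.
\item[(b)] For every $x$ and all $s\ne u$ in $G$, exactly one type $\tau$ in group $s$ satisfies $X_u(x)+\Delta_u(\tau)=X_s(x)+\sigma$.
\item[(c)] Each $y$ is \emph{regular} with probability at least $1-3/M$. This means that $m(y)\neq0$ and that the map
\[
\chi_y(\tau)=X_t(y)+\Delta_t(\tau),\qquad\text{where }t=m(y)+g(\tau),
\]
is a bijection from the types to $C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\F$ be the field of order $M/2$ and let $V=\F\times\F_2$. For $d\in\F$ and $(v,o)\in V$, define $d*(v,o)=(dv,o)$ if $d\neq0$, and $0*(v,o)=(0,0)$. For each nonzero $z\in G$, fix a bijection $t\mapsto(e_z(t),o_z(t))$ from $G$ to $V$ with $e_z(t+z)=e_z(t)$. Then $e_z(t)=e_z(g)$ exactly when $g\in\{t,t+z\}$.

Put $C=V^{G\setminus\{0\}}$, and let every coordinate of $\sigma$ be $(0,1)$. A type is a pair $(g,\lambda)$, where $g\in G$ is its group and $\lambda\in C$ has coordinate sum zero. There are $M\cdot M^{M-2}=|C|$ types. Let player $i$ have type $\tau_i$. With independent uniform $m_0\in G$ and $\mu_z\in\F$, define
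\begin{align*}
\Delta_t(g,\lambda)_z&=(e_z(t)+e_z(g))*\lambda_z,\\
m(x)&=m_0+\sum_ix_i\,g(\tau_i),\\
X_t(x)_z&=(e_z(t)\mu_z,\ o_z(t))+\sum_ix_i\,\Delta_t(\tau_i)_z .
\end{align*}
Property (a) is immediate. We also have
\begin{equation}\label{twin}
X_{t+z}(x)_z=X_t(x)_z+(0,1).
\end{equation}
For $g\neq t$, the factor $e_z(t)+e_z(g)$ vanishes only for $z=g+t$. Any $M-2$ coordinates of $\lambda$ can be chosen freely and determine the last one. Hence $\lambda\mapsto\Delta_t(g,\lambda)$ is a bijection onto the vectors of $C$ whose coordinate $g+t$ is zero. Together with \eqref{twin} this proves (b).

For (c), suppose that $z=m(y)\ne0$. The first component of $X_t(y)_z$ is an affine function of $e_z(t)$, and its slope is uniform in $\F$. If the slope is nonzero, then $t\mapsto X_t(y)_z$ is a bijection from $G$ to $V$, by \eqref{twin}. Coordinate $z$ of $\chi_y(g,\lambda)$ equals $X_{z+g}(y)_z$, so it determines $g$. The other coordinates then determine $\lambda$. The failure probability is at most $1/M+2/M$.
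\end{proof}

\begin{theorem}\label{label}
$\alpha=1$.
\end{theorem}
\begin{proof}
Fix $0<a<\alpha$ and $M$, and put $\beta=1-a$ and $\eta=\beta^2/4$. Let $r\to\infty$, and put $n=\lfloor(r-r^{2/3})/|C|\rfloor$ and $b=\lceil\beta n\rceil$. We construct a labeling with values in $C\times\Z_n$. It starts from labelings given by Lemma~\ref{conc}, and then moves a fraction $\eta$ of the configurations to unused labels.

\emph{Old labels.} Give the players independent uniform types, and apply Lemma~\ref{pencil}. For the players of each type $\tau$, take an independent labeling $\psi_\tau$ from Lemma~\ref{conc}. For each $x$ choose a set $R_\tau(x)\subset\Z_n$ of size $b$, which depends only on $\psi_\tau$ and on the bits of type $\tau$, and which contains $\Z_n\setminus\psi_\tau[x]$ whenever $|\psi_\tau[x]|\ge an$. Take independent uniform permutations $\rho_t$ and $\rho_{t,\tau}$ of $\Z_n$. For $t\in G$ and $g(\tau)\neq t$ put
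\begin{align*}
\Psi_t(x)&=\rho_t\Big(\sum_{g(\kappa)\ne t}\rho_{t,\kappa}\psi_\kappa(x)\Big),\\
R_{t,\tau}(x)&=\rho_t\Big(\rho_{t,\tau}R_\tau(x)+\sum_{g(\kappa)\ne t,\ \kappa\ne\tau}\rho_{t,\kappa}\psi_\kappa(x)\Big),
\end{align*}
where $\kappa$ runs over types. Neither depends on the bits in group $t$. The old label of $x$ is $(X_s(x),\Psi_s(x))$, where $s=m(x)$.

\emph{New labels.} Again let $s=m(x)$. For $u\neq s$, let $\tau(u,x)$ be the type given by Lemma~\ref{pencil}(b), and put
\[
I(x)=\bigcap_{u\ne s}R_{u,\tau(u,x)}(x).
\]
Call $x$ \emph{roomy} if $|I(x)|\ge\frac12\beta^{M-1}n$. Given everything except the $\rho_u$, the $M-1$ intersected sets are independent uniform $b$-subsets of $\Z_n$. So $|I(x)|$ has mean at least $\beta^{M-1}n$ and variance at most $n$, and $x$ is roomy with probability $1-o(1)$. Independently, with probability $\eta$, each roomy $x$ exchanges its old label for the new label $(X_s(x)+\sigma,v)$, with $v$ uniform in $I(x)$. This defines $\phi$.

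\emph{Counting.} Fix $y$ with $|D(y)|\ge r$. With probability at least $1-3/M-o(1)$, $y$ is regular and every type has at least $n$ members in $D(y)$. Condition on types and labelings $m,X_t$ for which this holds.

Fix a type $\tau'$, let $t$ be its group, and put $s=m(y)+t\neq t$. Choose $n$ members of $D(y)$ of type $\tau'$, and let $\mathcal X$ be the set of their $n$ configurations $y^i$. All $x\in\mathcal X$ have $m(x)=s$, and they have the same value of each $X_u$. So $\tau(u,x)$ does not depend on $x\in\mathcal X$. Put $\tau=\tau(t,x)$. Since $X_t(x)=X_t(y)$,
\[
\chi_y(\tau)=X_t(x)+\Delta_t(\tau)=X_s(x)+\sigma=\chi_y(\tau')+\sigma .
\]
We count the labels in $\phi[y]$ with first component $\chi_y(\tau)$. As $\tau'$ varies, this component takes every value in $C$ once. Write $R=R_{t,\tau}(y)$.

A player $j\in D(y)$ of type $\tau$ has $m(y^j)=t$, so the old label of $y^j$ is $(\chi_y(\tau),\Psi_t(y^j))$. By Lemma~\ref{conc}(a), with probability $1-o(1)$ all $n-b$ values outside $R$ occur here as second component. Each survives with probability at least $1-\eta$. In expectation this gives at least $((1-\eta)a-o(1))n$ labels.

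The new labels of the points $x\in\mathcal X$ have first component $\chi_y(\tau)$ as well. Their second component lies in $R_{t,\tau}(x)=R$, so they differ from the labels just counted. Their expected number, with multiplicity, is $(\eta-o(1))n$. It remains to bound the repetitions.

Take distinct $x,x'\in\mathcal X$. By Lemma~\ref{conc}(b), $\psi_{\tau'}(x)\ne\psi_{\tau'}(x')$ with probability $1-o(1)$. Condition on all $\psi_\kappa$ in this event. For $u\ne s,t$, consider the sets $R_{u,\tau(u,x)}(x)$ and $R_{u,\tau(u,x)}(x')$ before $\rho_u$ is applied. They are translates of each other by
\[
\rho_{u,\tau'}\psi_{\tau'}(x)-\rho_{u,\tau'}\psi_{\tau'}(x').
\]
This is a uniform nonzero element, independent of $\rho_{u,\tau(u,x)}$. Their expected overlap is therefore $b(b-1)/(n-1)\le b^2/n$. After $\rho_u$ is applied, a fixed element lies in both sets with probability at most $(b/n)^2$. For $u=t$ the two sets are equal and this probability is $b/n$. Different $u$ use independent permutations. Removing the conditioning on the $\psi_\kappa$, we get
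\[
\E|I(x)\cap I(x')|\le(\beta^{2M-3}+o(1))n .
\]
So $x$ and $x'$ receive the same new label with probability at most
\[
\eta^2\,\frac{\E|I(x)\cap I(x')|}{(\beta^{M-1}n/2)^2}\le\frac{4\eta^2/\beta+o(1)}{n}.
\]
The number of distinct new labels is at least their number with multiplicity minus the number of equal pairs. Its expectation is thus at least $(\eta-2\eta^2/\beta-o(1))n$.

We have $(1-\eta)a+\eta-2\eta^2/\beta=a+\beta^3/8$ and $|C|n=(1-o(1))r$. Summing over $\tau'$ gives
\[
\alpha\ge\Big(1-\frac3M\Big)\Big(a+\frac{(1-a)^3}8\Big).
\]
Let $M\to\infty$ and $a\to\alpha$. Then $(1-\alpha)^3\le0$, so $\alpha=1$.
\end{proof}

\section{Generalized $N$ person Hat Game}
\begin{definition}\label{nu}
The \emph{weight} of player $i$ is $w_i=1$ if $k_i=2$, and $w_i=p_i$ if $k_i\ge3$. The total weight is $W=\sum_iw_i$. Player $i$ is \emph{nearly uniform} if $k_i\ge3$ and both
\[
p_i<\frac1{k_i-1}\qquad\text{and}\qquad\sum_c\sqrt{1-p_i(c)/p_i}<\sqrt2 .
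\]
\end{definition}

\begin{lemma}\label{upper}
$L\le(1+o(1))/W$ as $W\to\infty$, uniformly over all games.
\end{lemma}
\begin{proof}
A player with two colors is two-sided, and his bit is his color. Any other player is one-sided, and his bit is $1$ when he wears a fixed most likely color. Call a set $A$ of bit configurations a \emph{cover} if every $y\notin A$ has $y^i\in A$ for some $i\in D(y)$. The hat configurations whose bits lie in a cover form an adequate set. Let $\bar L(z)$ be the supremum, over all games with $W\ge z$, of the least probability of a cover. Put $c(z)=z\bar L(z)$, so that $c(z)\le z$.

Fix $0<\theta<1$ and consider a game with $W\ge z$, where $z$ is large. Set aside a reserve team of weight between $\theta z$ and $\theta z+1$. The remaining main team has weight at least $z'=(1-\theta)z-1$. Put $r=\lfloor z'-z'^{2/3}\rfloor$. For the main team, $|D(y)|$ has mean equal to its weight, and variance at most its weight. So $P(|D(y)|<r)=o(1)$.

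Take a labeling $\phi$ of the main team from Theorem~\ref{label}, and an independent uniform choice $v$ among its $r$ labels. Put $A_0=\phi^{-1}(v)$ and $U=\{y:v\notin\phi[y]\}$. Then $\E P(A_0)=1/r$ and $\E P(U)=o(1)$. If $A_1$ is an optimal cover for the reserve team, then
\[
\{(y,y'):\ y\in A_0,\ \text{ or }\ y\in U\text{ and }y'\in A_1\}
\]
is a cover for the whole team. Hence $\bar L(z)\le1/r+o(1)\bar L(\theta z)$, that is,
\[
c(z)\le\frac{1+o(1)}{1-\theta}+o(1)\,c(\theta z).
\]
Since $c$ is bounded on bounded intervals, this shows first that $c$ is bounded, and then that $\limsup c(z)\le1/(1-\theta)$. Let $\theta\to0$.
\end{proof}

For the lower bound we choose, for each player $i$, numbers $\omega_i(c)\in[0,1)$ with $\sum_c\omega_i(c)=1$. For a nonempty set $J$ of colors and $c\notin J$, put
\[
\omega_{i,c}(J)=\frac{\sum_{a\in J}\omega_i(a)}{1-\omega_i(c)},\qquad v_i(J)=\max_{c\notin J}\ p_i(c)\,\omega_{i,c}(J)^2 .
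\]
Let $w_i^*$ be the maximum of $\sum_Jv_i(J)$ over all families of pairwise disjoint nonempty proper sets $J$ of colors. Put $W^*=\sum_iw_i^*$.

\begin{lemma}\label{lower}
If all $p_i(c)\ge\delta$, then $(1-L)^2\le L\,(W^*+\delta^{-1}+2NL\delta^{-2})$.
\end{lemma}
\begin{proof}
Let $A$ be adequate with $P(A)=L$. For each $y\notin A$ choose a player $d(y)$ such that $y$ is the only point of its $d(y)$-line outside $A$. Call $i$ \emph{active} at $x\in A$ if the $i$-line through $x$ contains a point $y$ with $d(y)=i$. We then write $y=y(x,i)$ and put
\[
F_i(x)=\frac{P(y)}{P(x)}\,\omega_{i,y_i}(\{x_i\}).
\]
In all other cases $F_i(x)=0$. We have $0\le F_i\le1/\delta$. The sum of $P(x)F_i(x)$ over the $i$-line through $y$ is $P(y)$. So $F=\sum_iF_i$ vanishes outside $A$ and has $P(F)=1-L$. By Cauchy--Schwarz,
\[
(1-L)^2\le L\sum_{i,j}P(F_iF_j).
\]
The terms with $i=j$ sum to at most $1/\delta$.

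Consider the triples $(x,i,j)$ with distinct players $i,j$ active at $x$. Call a triple \emph{clean} if the $j$-line through $y(x,i)$ and the $i$-line through $y(x,j)$ both avoid $A$. The union of the $j$-lines that meet $A$ has probability at most $L/\delta$. Using $F_j\le1/\delta$, and summing first over $x$ and $i$, we see that the triples violating the first condition contribute at most $NL/\delta^2$. The same holds for the second condition.

Now fix $i,j$ and a plane $\Pi$, obtained by fixing all colors except those of $i$ and $j$. Suppose that $(x,i,j)$ is clean for some $x\in\Pi$. Let $\Gamma$ be the $j$-line through $y(x,i)$, on which player $i$ has color $c$, say. Let $\Gamma'$ be the $i$-line through $y(x,j)$, on which player $j$ has color $c'$. Both lines avoid $A$.

Every $i$-line in $\Pi$ meets $\Gamma$. So every $y\in\Pi$ with $d(y)=i$ lies on $\Gamma$, and clearly not on $\Gamma'$. Put $J=\{y_j:y\in\Gamma,\ d(y)=i\}$, so that $c'\notin J$. Likewise put $I=\{y_i:y\in\Gamma',\ d(y)=j\}$. The points of $\Pi$ at which both players are active are those with colors in $I\times J$. Their total contribution is
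\[
P(\Pi)\,p_i(c)\,p_j(c')\,\omega_{i,c}(I)\,\omega_{j,c'}(J)\ \le\ \tfrac12P(\Gamma)v_j(J)+\tfrac12P(\Gamma')v_i(I),
\]
because $P(\Gamma)=P(\Pi)p_i(c)$ and $P(\Gamma')=P(\Pi)p_j(c')$. A $j$-line $\Gamma$ and a player $i$ determine the plane, and for fixed $\Gamma$ the sets $J$ belonging to different $i$ are disjoint. Summing over planes and ordered pairs, the clean triples contribute at most $\sum_j\sum_\Gamma P(\Gamma)w_j^*=W^*$.
\end{proof}

\begin{lemma}\label{choice}
The numbers $\omega_i(c)$ can be chosen so that $w_i^*\le p_i(1+(k_i-1)^{-2})$ if player $i$ is nearly uniform, and $w_i^*\le w_i$ otherwise.
\end{lemma}
\begin{proof}
We drop the index $i$ and write $\omega(J)=\sum_{a\in J}\omega(a)$ and $d_c=1-p(c)/p$.

CASE 1: $k=2$. Take $\omega$ uniform. Then $w^*=p(0)+p(1)=1$.

CASE 2: $k\ge3$ and $p\ge1/(k-1)$. Now $\sum_cd_c=k-1/p\ge1$, so we can choose $\omega(c)\le d_c$. Then $p(c)\le p(1-\omega(c))$. Also $\omega(J)\le1-\omega(c)$ for $c\notin J$. Hence $v(J)\le p\,\omega(J)$ and $w^*\le p$.

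CASE 3: $k\ge3$ and $\sum_c\sqrt{d_c}\ge\sqrt2$. Choose $\omega(c)\le\sqrt{d_c/2}$. Then
\[
v(J)\le p\,\omega(J)^2\max_{c\notin J}f(\omega(c)),\qquad f(z)=\frac{1-2z^2}{(1-z)^2}=2-\Big(\frac{1-2z}{1-z}\Big)^2 .
\]
We have $f\le2$, and $f$ increases on $[0,\frac12]$. If all sets in a family have $\omega(J)\le\frac12$, then $\sum v(J)\le2p\sum\omega(J)^2\le p$. Otherwise one set has $\omega(J)=1-z$ with $z<\frac12$. It contributes at most $p(1-z)^2f(z)=p(1-2z^2)$, and the others together contribute at most $2pz^2$.

CASE 4: the player is nearly uniform. Take $\omega$ uniform. Then $v(J)\le p|J|^2/(k-1)^2$, and $\sum|J|^2\le(k-1)^2+1$ for disjoint proper sets.
\end{proof}

We can now state the first main result.

\begin{theorem}\label{main}
Consider a sequence of games with $\delta^3W\to\infty$, where $\delta=\min_{i,c}p_i(c)$. If no player is nearly uniform, then
\[
L=\frac{1+o(1)}{W}.
\]
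In general, with the sum taken over the nearly uniform players,
\[
\frac{1-o(1)}{W+\sum p_i/(k_i-1)^2}\le L\le\frac{1+o(1)}{W}.
\]
\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{upper}. Eventually $L\le2/W$, and always $W\ge N\delta$. So $\delta^{-1}+2NL\delta^{-2}\le5\delta^{-3}=o(W)$. The lower bound now follows from Lemmas~\ref{lower} and~\ref{choice}.
\end{proof}

Note 1. In the strategy of Lemma~\ref{upper}, a player with three or more colors never names any color but his most likely one. Under the assumptions of the first formula, the freedom to name other colors is asymptotically worthless.

Note 2. The distributions on $k\ge3$ colors with $p<1/(k-1)$ form a simplex of relative volume $(k-1)^{-(k-1)}$, and the nearly uniform ones lie inside it. The two bounds of Theorem~\ref{main} never differ by more than a factor $5/4+o(1)$. They agree asymptotically as soon as the nearly uniform players have total weight $o(W)$.

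Note 3. Some condition on $\delta$ is necessary, since player $i$ alone achieves losing probability $1-p_i$. For two colors the next section covers all probabilities.

\section{Generalized $N$ person two color Hat Game}
Player $i$ now has color $0$ with probability $p_i$ and color $1$ with probability $q_i=1-p_i$. After renaming colors and players, $0<q_1\le\dots\le q_N\le\frac12$. A set is adequate when every configuration lies in it or has a neighbor in it. The linear programming relaxation is
\begin{equation}\label{LP}
L^*=\min\Big\{P(f):\ f\ge0,\quad f(y)+\sum_if(y^i)\ge1\text{ for all }y\Big\}.
\end{equation}
A constant function shows that $L^*\le1/(N+1)$.

\begin{lemma}\label{crude}
$\dfrac1{N+1+1/q_1}\le L^*\le L\le\min\Big(q_1,\dfrac{1+o(1)}N\Big)$.
\end{lemma}
\begin{proof}
The set $\{x:x_1=1\}$ is adequate, and Lemma~\ref{upper} applies with $W=N$. (The bound $(1+o(1))/N$ also follows from~\cite{KP} by a random translation.) For the first inequality put $Z(y)=1+\sum_iP(y^i)/P(y)$. Then $P(Z)=N+1$, and one flip changes $Z$ by at most $1/q_1$. Multiply the constraint at $y$ by $P(y)/(Z(y)+1/q_1)$ and sum over $y$. The coefficient of $f(x)$ is at most $P(x)$. So $P(f)\ge P(1/(Z+1/q_1))$, and Jensen's inequality finishes the proof.
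\end{proof}

Fix $0<\varepsilon<1/10$, and let $N$ be sufficiently large in terms of $\varepsilon$. Constants in $O(\cdot)$ are absolute. If $Nq_1\le\varepsilon$ or $Nq_1\ge1/\varepsilon$, then Lemma~\ref{crude} shows that both $L$ and $L^*$ are $(1+O(\varepsilon))\min(q_1,1/N)$. In the next two lemmas we assume that
\begin{equation}\label{window}
\varepsilon\le Nq_1\le1/\varepsilon .
\end{equation}
Then $q_1\le3L^*/\varepsilon$, again by Lemma~\ref{crude}.

Put $\gamma=\varepsilon^2$, $K=\gamma^{-3}$ and $\ell=\lceil K/\gamma\rceil$. Class $0$ consists of the players with $q_i\ge K/N$. Split the other players, except player $1$, into at most $T_0=T_0(\varepsilon)$ classes, so that within a class the odds $q_i/p_i$ differ by a factor at most $(1+\gamma)^{1/(\ell+1)}$. Player $1$ and the members of those of these classes that have fewer than $\gamma N/(KT_0)$ players are called \emph{spare}. Number the remaining ones $1,\dots,T$, and let $n_t$ be the size of class $t$ for $0\le t\le T$.

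The \emph{level} $\xi(x)\in\Z^T$ lists the numbers of ones of $x$ in the classes $1,\dots,T$. Write $|\xi|$ for the sum of the entries and $\pi(\xi)$ for the probability of level $\xi$. By Markov's inequality, $P(|\xi|>\ell)\le\gamma$. Each of these classes has size of order $N$ and probabilities $q_i$ of order $1/N$. So for all nonnegative $\xi$ with $|\xi|\le\ell+1$, the number $\pi(\xi)$ is at least a positive constant depending only on $\varepsilon$.

Let $\e_1,\dots,\e_T$ be the unit vectors and put $\e_0=0$. For nonnegative numbers $u(\xi)$, indexed by the levels with $|\xi|\le\ell+1$, put $\Lambda(\xi)=\sum_{t=0}^Tn_tu(\xi+\e_t)$. Define
\begin{equation}\label{small}
\Phi=\min_u\Big(\sum_{|\xi|\le\ell+1}\pi(\xi)u(\xi)+q_1\sum_{|\xi|\le\ell}\pi(\xi)\,(1-\Lambda(\xi))^+\Big).
\end{equation}
This is a linear program whose size is bounded in terms of $\varepsilon$. The first sum is the cost of a sparse set of losing configurations. The second is the cost of letting player $1$ guess wherever that set gives no guess.

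\begin{lemma}\label{average}
Under \eqref{window}, $\Phi\le(1+O(\varepsilon))L^*$.
\end{lemma}
\begin{proof}
Let $f$ be optimal in \eqref{LP}. For $|\xi|\le\ell+1$ define a distribution $P_\xi$ as follows. The spare players have color $0$. Class $0$ has its own distribution. In each class $t\ge1$, the ones form a uniform subset of size $\xi_t$.

Under $P$, all spare players have color $0$ with probability at least $1-q_1-\gamma$. By the choice of the classes, it follows that $P(y)\ge(1-3\gamma)\pi(\xi)P_\xi(y)$. Put
\[
u(\xi)=P_\xi(f),\qquad\theta(\xi)=\sum_yP_\xi(y)\sum_{i\text{ spare}}f(y^i).
\]
The configurations $y^i$ that occur here are all distinct, have exactly one spare player with color $1$, and satisfy $P(y^i)\ge q_1P(y)$. Therefore
\begin{equation}\label{cost}
(1-3\gamma)\sum_{|\xi|\le\ell+1}\pi(\xi)\big(u(\xi)+q_1\theta(\xi)\big)\le L^* .
\end{equation}
In particular $Nu(\xi)$ is bounded in terms of $\varepsilon$.

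Let $Z_0(y)$ be the sum of $P(y^i)/P(y)$ over class $0$. It has mean $n_0$ and variance at most $\sum_{i\text{ in class }0}1/q_i\le N^2/K$. So the event $Z_0(y)\le n_0+\gamma N$ has probability at least $1-\gamma$. Every neighbor $x$ of such a $y$ has $Z_0(x)\le n_0+2\gamma N$.

Let $|\xi|\le\ell$. Multiply the constraint at $y$ by $P_\xi(y)$ and sum over this event. The flips in class $0$ contribute at most $(n_0+2\gamma N)u(\xi)$. The flips in a class $t\ge1$ contribute at most $n_tu(\xi+\e_t)+\xi_tu(\xi-\e_t)$. The spare players contribute at most $\theta(\xi)$, and the term $f(y)$ at most $u(\xi)$. For large $N$ we have $u(\xi)+\sum_t\xi_tu(\xi-\e_t)\le\gamma$. Hence
\[
(1-\Lambda(\xi))^+\le\theta(\xi)+2\gamma Nu(\xi)+2\gamma .
\]
With \eqref{cost} this gives
\[
\Phi\le\frac{1+2\gamma Nq_1}{1-3\gamma}L^*+2\gamma q_1=(1+O(\varepsilon))L^* .\qedhere
\]
\end{proof}

\begin{lemma}\label{round}
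Under \eqref{window}, $L\le\Phi+5\gamma q_1$.
\end{lemma}
\begin{proof}
Let $u$ be optimal in \eqref{small}, extended by $0$ to all of $\Z^T$. Since $\Phi\le q_1$, we have $u\le B/N$ for some $B=B(\varepsilon)$. Choose powers of two $Q\ge\gamma^{-2}$ and $M$, depending only on $\varepsilon$, with $2BQ/M\le1$ and $2(T_0+1)B/M\le\gamma$. Let $\F$ be the field of order $Q$, and let $G$ be an $\F_2$-vector space of order $M$.

\emph{Blocks.} Let $n$ be the power of two with $N/M\le n<2N/M$. Cut each class into blocks of $n$ players, leaving fewer than $n$ players over. Name the blocks by distinct elements $g\in G$. Let $t(g)$ be the class of block $g$, and put $t(g)=0$ for unused names.

Let $Y\subset\F^G$ consist of the vectors with coordinate sum zero. Let $H$ be an $\F_2$-vector space of order $n/Q^{M-1}$. Index the players $i$ of each block bijectively by the pairs $(\lambda_i,h_i)\in Y\times H$, and write $g_i$ for the block of $i$. Below, sums over $i$ run over the players in blocks. Put $m(x)=\sum_ix_ig_i$.

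\emph{Selection.} Declare each pair $(\xi,z)\in\Z^T\times G$ \emph{open} with probability $nQu(\xi)\le1$, independently. A block $g$ is a \emph{candidate} for $(\xi,z)$ if $(\xi+\e_{t(g)},z+g)$ is open. Select all candidates if there are at most $Q$, and select $Q$ of them otherwise. Give the selected blocks distinct values $s_{\xi,z}(g)\in\F$, and put $s_{\xi,z}(g)=0$ for other $g$.

For $|\xi|\le\ell$, the number of candidates is a sum of independent indicators. Its mean is at least $Q(\Lambda(\xi)-\gamma)$, where $\gamma$ accounts for the players left over. Decrease their probabilities, if necessary, until the mean is at most $Q$; then the variance is at most $Q$. So the number $j$ of selected blocks satisfies
\begin{equation}\label{sel}
\E j/Q\ge\min(1,\Lambda(\xi))-\gamma-Q^{-1/2}\ge\min(1,\Lambda(\xi))-2\gamma .
\end{equation}

\emph{The sparse set.} Put $c_{\xi,z}(g,g')=s_{\xi,z}(g)+s_{\xi,z}(g')$ if both $g$ and $g'$ are selected for $(\xi,z)$, and $c_{\xi,z}(g,g')=1$ otherwise. This coefficient is zero exactly when $g=g'$ is selected. Take independent uniform $a_z,b_z\in\F$ for $z\in G$, and $h_0\in H$. Put
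\[
S_{\xi,z,g}(x)=a_z+s_{\xi,z}(g)\,b_z+\sum_ix_i\,c_{\xi,z}(g,g_i)\,\lambda_{i,z}.
\]
Let $A_0$ consist of the configurations $x$ for which $(\xi(x),m(x))$ is open, $\sum_ix_ih_i=h_0$, and
\begin{equation}\label{eqs}
S_{\xi(x)-\e_{t(g)},\ m(x)+g,\ g}(x)=0\qquad\text{for all }g\in G .
\end{equation}
The $M$ equations involve different $a_z$. Hence
\[
\Pr(x\in A_0)=nQu(\xi(x))\,|H|^{-1}Q^{-M}=u(\xi(x)).
\]

\emph{Finding a neighbor.} Fix $y$ of level $\xi$ with $|\xi|\le\ell$, and put $z=m(y)$. Condition on the open pairs and the selection. For the $j$ blocks $g$ selected for $(\xi,z)$, the numbers $S_{\xi,z,g}(y)$ are the values of one uniformly random affine function $\F\to\F$ at the distinct points $s_{\xi,z}(g)$. So one of them is zero with probability at least $(1-1/Q)j/Q$. Suppose this happens for block $g$.

We look for a player $i$ in block $g$ with $y^i\in A_0$, and we require $y_i=0$ if $t(g)\ne0$. For any player meeting this requirement, $x=y^i$ has $(\xi(x),m(x))=(\xi+\e_{t(g)},z+g)$, which is open. Equation $g$ of \eqref{eqs} holds, because $c_{\xi,z}(g,g)=0$. For $g'\ne g$, equation $g'$ contains $\lambda_{i,z+g+g'}$ with a nonzero coefficient and so prescribes its value. Together these $M-1$ equations prescribe exactly one $\lambda_i\in Y$. Finally $h_0$ prescribes $h_i$.

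Given all other choices, the prescribed player is uniform among $|H|$ players. If $t(g)\ne0$, at most $\ell$ of these have $y_i=1$, and $\ell/|H|\le\gamma$ for large $N$. Let $U$ be the set of $y$ with $y^i\notin A_0$ for all $i\ne1$. By \eqref{sel} we have shown that
\[
\Pr(y\in U)\le(1-\Lambda(\xi))^++4\gamma .
\]

Neither $A_0$ nor $U$ depends on the color of player $1$. So $A_0\cup\{y\in U:y_1=1\}$ is adequate, and its probability is at most $P(A_0)+q_1P(U)$. Since $P(|\xi|>\ell)\le\gamma$, the expectation of this bound is at most $\Phi+5\gamma q_1$.
\end{proof}

These lemmas give the second main result.

\begin{theorem}\label{two}
In the generalized two color Hat Game,
\[
L=(1+o(1))L^*\qquad(N\to\infty),
\]
uniformly in $q_1,\dots,q_N$. For a sequence of games in which, for every fixed $K$, only $o(N)$ players have $q_i<K/N$, we have
\[
L=(1+o(1))\min(q_1,1/N).
\]
\end{theorem}
\begin{proof}
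Outside the range \eqref{window}, both formulas hold with relative error $O(\varepsilon)$ by Lemma~\ref{crude}. Inside it, Lemmas~\ref{average} and~\ref{round} give
\begin{equation}\label{chain}
L^*\le L\le\Phi+O(\varepsilon)L^*\le(1+O(\varepsilon))L^* .
\end{equation}
Under the extra assumption, eventually $T=0$ and $n_0=(1-o(1))N$. Then $\Phi=\min(q_1,1/n_0)$. Let $\varepsilon\to0$.
\end{proof}

Note. Baziotis, Park and Youn~\cite{BPY} study the symmetric game with shared entanglement, which helps when $N=2$. Take any strategy in which the distribution of each player's answer depends only on what that player sees, and let $f(x)$ be its losing probability at $x$. Player $i$ names $y_i$ with the same probability at $y$ and at $y^i$, so $1-f(y)\le\sum_if(y^i)$. Thus $f$ is feasible in \eqref{LP}. By Theorem~\ref{two}, such strategies can improve the losing probability only by a factor $1+o(1)$, whatever the $q_i$ are.

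\section{Asymmetric $N$ person Hat Game}
In this section all players have the same distribution, and $p$ is the probability of the most likely color.

\begin{theorem}
Let $N\to\infty$.
\begin{enumerate}
\item[(a)] For a fixed distribution on three or more colors that is not nearly uniform, $L=(1+o(1))/(pN)$.
\item[(b)] For two colors, $L=(1+o(1))(1-p^N)/N$, uniformly in $\frac12\le p<1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is a case of Theorem~\ref{main}. For (b), put $q=1-p$. We have
\[
\frac1{N+1/q}\le\frac{1-p^N}N\le\min(q,1/N),
\]
so Lemma~\ref{crude} settles the cases outside \eqref{window}. Inside \eqref{window} we have $n_0=0$, $T=1$ and $n_1=N-1$. The program \eqref{small} separates, and
\[
\Phi=\sum_{\xi=0}^{\ell}\min\Big(q\pi(\xi),\frac{\pi(\xi+1)}{N-1}\Big).
\]
The distribution $\pi$ is binomial, so $\pi(\xi+1)/(N-1)\le(q/p)\pi(\xi)$. Hence $(N-1)\Phi=(1+O(q))(1-p^{N-1}-O(\gamma))$. Since $1-p^{N-1}\ge\varepsilon/2$, the claim follows from \eqref{chain}.
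\end{proof}

Note. Two equally likely colors give $L\sim1/N$. The distribution $(\frac12,\frac12-\zeta,\zeta)$ gives $L\sim2/N$ for every fixed $0<\zeta<\frac12$. So a third color, however unlikely, doubles the losing probability of a large enough team. Part (b) with $q$ of order $1/N$ shows that the second formula of Theorem~\ref{two} needs its extra assumption.

\section{Comparison with three and four person Hat Game}
For three and four players with two colors, van Uem~\cite{U1} finds a region in which player $1$ should guess alone. Its boundary has the same exact form for every $N$.

\begin{theorem}
In the two color game with $N\ge3$ and $0<q_1\le\dots\le q_N\le\frac12$, we have $L=q_1$ if and only if
\[
\frac{p_1}{q_1}\ge1+\sum_{i=2}^N\frac{p_i}{q_i}.
\]
\end{theorem}
\begin{proof}
Write $S$ for the right-hand side. Let $A$ be adequate, with sections $A_0$ and $A_1$ according to the color of player $1$. Let $B$ consist of $A_0$ and its neighbors in $\{0,1\}^{N-1}$. Then $P(B)\le SP(A_0)$, and $A_1$ contains the complement of $B$. So
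\[
P(A)\ge q_1+(p_1-q_1S)P(A_0).
\]
This proves that the condition is sufficient. Now take $A_0=\{11\dots1\}$ and let $A_1$ be the complement of $B$. For $N\ge3$ this gives an adequate set, and equality holds in the last inequality. So the condition is also necessary.
\end{proof}

For $N=3$ and $N=4$ the set in the last step is $\{3,4\}$ and $\{7,8,9,10,12\}$ in the notation of~\cite{U1}, and we recover the thresholds found there.

\section{Computational complexity}
The enumeration in~\cite{U1} examines up to $2^{2^N}$ sets, and \eqref{LP} still has $2^N$ variables. An approximation is much cheaper.

\begin{theorem}
For every fixed $\varepsilon>0$, the minimal losing probability of the generalized two color Hat Game can be computed from $q_1,\dots,q_N$, within a factor $1+\varepsilon$, by $O_\varepsilon(N)$ arithmetic operations and comparisons.
\end{theorem}
\begin{proof}
It is enough to reach relative error $O(\varepsilon)$. For $N$ bounded in terms of $\varepsilon$, examine all sets. For larger $N$, find the smallest $q_i$, and return $\min(q_1,1/N)$ if \eqref{window} fails. Otherwise form the classes in one pass. The numbers $\pi(\xi)$ are products of coefficients of the polynomials $\prod_{i\text{ in class }t}(p_i+q_iz)$, and only the degrees up to $\ell+1$ are needed. Solve the program \eqref{small}, whose size is bounded, and return $\Phi$. By \eqref{chain} the relative error is $O(\varepsilon)$.
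\end{proof}

The constants depend very strongly on $\varepsilon$, and we have made no attempt to estimate the rates of convergence.

\end{document}
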